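# A Shorter Convergence Proof for R-SPIDER in Stochastic Non-Convex Optimization on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

R-SPIDER is a variance-reduced gradient method for non-convex problems on Riemannian manifolds. Zhou, Yuan and Feng showed that it reaches an $\epsilon$-stationary point with $\mathcal O(\min(n+\sqrt n/\epsilon^2,\,1/\epsilon^3))$ stochastic gradients. Their analysis first shows that the gradient estimate becomes small, and then transfers this conclusion to the true gradient. In this paper we remove the transfer. A three-line computation shows that their descent inequality holds, with the same constants, for the *joint* norm of the estimate and the gradient. Both assertions of their main theorem follow from this one inequality, for finite-sum and online problems and for the whole range of mini-batch sizes. The proof is self-contained and needs no Lyapunov function. It also establishes the stated iteration count $14Ln_0\Delta/\epsilon^2$, which the original argument gives only with a larger constant.

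## 1 Introduction

We study the *finite-sum* and *online* minimization of a smooth non-convex loss over a Riemannian manifold $\mathcal M$:

$$
\min_{x\in\mathcal M} f(x),\qquad f(x)=\begin{cases}\frac1n\sum_{i=1}^n f_i(x)&\text{(finite-sum)},\\[2pt] \mathbb E_i[f_i(x)]&\text{(online)}.\end{cases}\tag{1}
$$

Principal component analysis and low-rank matrix completion are typical instances.

Stochastic methods for (1) include Riemannian SGD [2], its variance-reduced successor R-SVRG [3], and R-SRG [4], which carries the recursive estimator of SARAH [5] to manifolds. In Euclidean space, SPIDER [6] attains near-optimal complexity by pairing that estimator with steps of bounded length. Zhou *et al.* [1] and, concurrently, Zhang *et al.* [7] extended SPIDER to manifolds. Our subject is the main result of [1], its Theorem 1, together with the online counterpart.

The analyses closest to ours all bound the error $e_k=v_k-\nabla f(x_k)$ of the estimate $v_k$, prove a descent inequality, and sum it. They differ in what else they need (Table 1).

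**Table 1:** Comparison of convergence proofs. The last column lists what is needed besides the error bound, the descent inequality and summation.

| Analysis | Method | Descent measured by | Further steps |
|---|---|---|---|
| [1]; Euclidean [6, 8] | clipped step | $\Vert v_k\Vert$ | transfer to $\nabla f$ by the triangle inequality, Jensen's inequality and a second use of the error bound |
| [7] | constant step, adaptive batches | $\Vert v_k\Vert^2$ | transfer to $\nabla f$; bound on the random batch sizes |
| [11]; Euclidean [9, 10] | constant step, random refreshes | $\Vert\nabla f(x_k)\Vert^2$ | Lyapunov function coupling $f$ with the error; matching step-size condition |
| this work | clipped step, as in [1] | $r_k$, see (2) | none |

For the clipped step used in [1], the shortest proof we know is Lodhi's recent Euclidean exposition [8]. Like [1, 6], it eliminates $\nabla f(x_k)$ from the descent inequality by Young's inequality, so it has to recover $\nabla f(x_k)$ afterwards. The short analysis of PAGE [9, 10] and its Riemannian version [11] keep the true gradient, but they concern another algorithm and rely on a constant step size. For fully normalized steps, Cutkosky and Mehta [12] obtain descent in terms of the true gradient, with an error term linear in $\|e_k\|$.

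In this paper we measure progress by

$$
r_k=\sqrt{\|v_k\|^2+\|\nabla f(x_k)\|^2}.\tag{2}
$$

This quantity appears without any estimation, since $2\langle\nabla f(x_k),v_k\rangle=r_k^2-\|e_k\|^2$. Clipping multiplies this identity by a random factor $\lambda_k=\min(1,2\epsilon/\|v_k\|)$. That factor may be arbitrarily small, so the term $\lambda_k\|\nabla f(x_k)\|^2$ alone does not control the gradient. However, whenever clipping is active we have $\lambda_kr_k\ge\lambda_k\|v_k\|=2\epsilon$. Keeping the two squares together therefore gives descent in terms of $r_k$, which dominates both norms in the theorem.

For finite-sum problems, this proves Theorem 1 of [1] with its assumptions, parameters and constants, and with a stronger descent inequality. For online problems, the same lines prove Theorem 2 of [1]. We do not treat the restarted variant that [1] gives for gradient dominated functions.

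The other ingredients are known. The inner-product identity is used for constant steps in [5, 9]. The error recursion comes from [5, 6], and we use the step-by-step Riemannian form of [7]. Bounding a clipped square below by a linear function is done in [1, 6, 8], in each case at $\|v_k\|$. Our contribution is to do this at $r_k$, which we have not seen elsewhere, and thereby to drop a stage from an already short argument.

## 2 Preliminaries

Let $\mathcal M$ be a Riemannian manifold whose exponential map is defined on every tangent space. For $y=\mathrm{Exp}_x(u)$, let $\mathrm P_x^y$ denote parallel transport along the geodesic $t\mapsto\mathrm{Exp}_x(tu)$, $0\le t\le1$. It is a linear isometry between tangent spaces. Gradients are Riemannian, and stochastic gradients are unbiased: $\mathbb E_i\nabla f_i(x)=\nabla f(x)$. We write $\Delta=f(x_0)-\inf f<\infty$.

The following two assumptions are those of [1], where $u$ is written $\mathrm{Exp}_x^{-1}(y)$.

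**Assumption 1 (Geodesically $L$-gradient-Lipschitz).** Whenever $y=\mathrm{Exp}_x(u)$,
$$\mathbb E_i\|\nabla f_i(y)-\mathrm P_x^y\nabla f_i(x)\|^2\le L^2\|u\|^2 .$$

It has the standard consequence

$$
f(\mathrm{Exp}_x(u))\le f(x)+\langle\nabla f(x),u\rangle+\tfrac L2\|u\|^2.\tag{3}
$$

Indeed, let $\gamma(t)=\mathrm{Exp}_x(tu)$ and $\mathrm P_t=\mathrm P_x^{\gamma(t)}$, so that $\dot\gamma(t)=\mathrm P_tu$. The norm of a mean is at most the root mean square, so
$$\tfrac{d}{dt}f(\gamma(t))-\langle\nabla f(x),u\rangle=\langle\nabla f(\gamma(t))-\mathrm P_t\nabla f(x),\mathrm P_tu\rangle\le Lt\|u\|^2 .$$
Integration over $[0,1]$ gives (3).

**Assumption 2 (Bounded Variance).** At every $x\in\mathcal M$, $\ \mathbb E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

**Definition 1 (IFO Complexity).** One call to the incremental first-order oracle (IFO) evaluates one component $f_i$ and its gradient at one point. The IFO complexity is the total number of calls.

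## 3 Riemannian SPIDER Algorithm

We recall the method of [1] and then state its guarantees. Appendices A and B contain the complete proofs.

### 3.1 Algorithm

Write $\nabla f_{\mathcal S}=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\nabla f_i$. Every batch consists of fresh independent samples. The exception, as in the analysis of [1], is that $|\mathcal S_1|=n$ in a finite sum means a full pass, which returns the exact gradient.

> **Algorithm 1** (R-SPIDER [1])
>
> **Input:** $x_0\in\mathcal M$, $\epsilon>0$, $n_0\ge1$, and positive integers $p,|\mathcal S_1|,|\mathcal S_2|,K$.
>
> For $k=0,\dots,K-1$:
>
> 1. If $p$ divides $k$, draw $\mathcal S_1$ and *refresh* the estimate: $v_k=\nabla f_{\mathcal S_1}(x_k)$.
> 2. Otherwise draw $\mathcal S_2$ and set $v_k=\nabla f_{\mathcal S_2}(x_k)-\mathrm P_{x_{k-1}}^{x_k}\big(\nabla f_{\mathcal S_2}(x_{k-1})-v_{k-1}\big)$.
> 3. Set $x_{k+1}=\mathrm{Exp}_{x_k}\big(-\eta_k\frac{v_k}{\|v_k\|}\big)$, where $\eta_k=\min\big(\frac{\epsilon}{2Ln_0},\frac{\|v_k\|}{4Ln_0}\big)$.
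>
> **Output:** $\tilde x$, drawn uniformly from $x_0,\dots,x_{K-1}$.

Step 3 can be rewritten as

$$
x_{k+1}=\mathrm{Exp}_{x_k}\Big(-\frac{\lambda_kv_k}{4Ln_0}\Big),\qquad\lambda_k=\min\Big(1,\frac{2\epsilon}{\|v_k\|}\Big).\tag{4}
$$

When $v_k=0$, we define the step by (4) with $\lambda_k=1$.

### 3.2 Computational complexity analysis

We need one fact about the estimator, and we use it once.

**Lemma 1 (Estimation Error).** Let Assumptions 1 and 2 hold. Suppose that $n_0^2|\mathcal S_2|\ge4(p-1)$, and that $\mathcal S_1$ is a full pass or has $|\mathcal S_1|\ge16\sigma^2/\epsilon^2$. Then $\mathbb E\|v_k-\nabla f(x_k)\|^2\le\epsilon^2/8$ for every $k$.

*Proof.* At each step, split the mean squared error into squared bias and variance. See Appendix A. ∎

**Finite-sum setting.** The following is Theorem 1 of [1], with non-integer parameters rounded up and with the additional bound in terms of the joint norm $r_k$ of (2).

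**Theorem 1.** Let Assumptions 1 and 2 hold for the finite-sum problem (1). Put $s=\min(n,16\sigma^2/\epsilon^2)$, take any $n_0\in[1,4\sqrt s]$, and set
$$p=\lceil n_0\sqrt s\,\rceil,\qquad|\mathcal S_1|=\lceil s\rceil,\qquad|\mathcal S_2|=\lceil4\sqrt s/n_0\rceil .$$
Then every iteration of Algorithm 1 satisfies

$$
\mathbb E[f(x_{k+1})-f(x_k)]\le-\frac{\epsilon}{64Ln_0}\big(12\,\mathbb E r_k-7\epsilon\big)\le-\frac{\epsilon}{64Ln_0}\big(12\,\mathbb E\|v_k\|-7\epsilon\big).\tag{5}
$$

If $K\ge14Ln_0\Delta/\epsilon^2$, then $\mathbb E\|\nabla f(\tilde x)\|\le\epsilon$.

*Proof.* Substituting (4) into (3) and applying Lemma 1 leads to (5). Summing (5) bounds the average of $r_k$, and hence that of the gradient norm. See Appendix B.1. ∎

Removing the transfer also affects the constant. Summing (5) already uses $\frac{27}{28}\epsilon$ of the allowed $\epsilon$, and passing from $v_k$ to $\nabla f(x_k)$ would add another $\epsilon/\sqrt8$. Appendix C explains how this bears on the proof in [1], and why retuning Young's inequality would not help.

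**Corollary 1.** In Theorem 1, take the smallest admissible $K$. Then the IFO complexity is

$$
\mathcal O\Big(\min\Big(n+\frac{L\Delta\sqrt n}{\epsilon^2},\ \frac{\sigma^2}{\epsilon^2}+\frac{L\Delta\sigma}{\epsilon^3}\Big)\Big).
$$

*Proof.* Count the two kinds of batches. See Appendix B.2. ∎

The term $\sigma^2/\epsilon^2$ is the cost of the first batch. It is not displayed in [1], and it is dominated by $L\Delta\sigma/\epsilon^3$ once $\epsilon\le L\Delta/\sigma$.

**Online setting.** The batch sizes and $p$ enter the proof only through Lemma 1, so the online case requires no new argument.

**Theorem 2.** Let Assumptions 1 and 2 hold for the online problem (1). Take any $n_0\in[1,4\sigma/\epsilon]$, and set
$$p=\lceil n_0\sigma/\epsilon\rceil,\qquad|\mathcal S_1|=\lceil64\sigma^2/\epsilon^2\rceil,\qquad|\mathcal S_2|=\lceil4\sigma/(\epsilon n_0)\rceil .$$
Then (5) holds, and $\mathbb E\|\nabla f(\tilde x)\|\le\epsilon$ whenever $K\ge14Ln_0\Delta/\epsilon^2$.

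**Corollary 2.** In Theorem 2, take the smallest admissible $K$. Then the IFO complexity is $\mathcal O(\sigma^2/\epsilon^2+L\Delta\sigma/\epsilon^3)$.

*Proof.* See Appendix B.3 for both statements. ∎

## 4 Conclusions

A clipped step decreases the objective according to the joint norm of the gradient and its estimate. Once this is observed, the convergence theorem for R-SPIDER needs only a variance recursion, one descent computation and a telescoping sum. The descent computation holds for arbitrary vectors $v_k$, so the same guarantee applies to any estimator whose mean squared error is at most $\epsilon^2/8$.

## A Proof of Lemma 1

Recall that $e_k=v_k-\nabla f(x_k)$. At a refresh, either $e_k=0$ or Assumption 2 gives $\mathbb E\|e_k\|^2\le\sigma^2/|\mathcal S_1|\le\epsilon^2/16$.

At any other $k$, condition on all earlier batches. This fixes $x_{k-1}$, $v_{k-1}$, $x_k$ and $\mathrm P=\mathrm P_{x_{k-1}}^{x_k}$. Now $v_k$ is $\mathrm Pv_{k-1}$ plus the average of $|\mathcal S_2|$ independent copies of $\nabla f_i(x_k)-\mathrm P\nabla f_i(x_{k-1})$. So $e_k$ has conditional mean $\mathrm Pe_{k-1}$ and, by Assumption 1, conditional variance at most $L^2\eta_{k-1}^2/|\mathcal S_2|$. Since $\mathrm P$ is an isometry and $\eta_{k-1}\le\epsilon/(2Ln_0)$,

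$$
\mathbb E\|e_k\|^2\le\mathbb E\|e_{k-1}\|^2+\frac{\epsilon^2}{4n_0^2|\mathcal S_2|}.
$$

At most $p-1\le n_0^2|\mathcal S_2|/4$ such steps follow a refresh, so together they add at most $\epsilon^2/16$. ∎

## B Proofs of the Results in Section 3.2

### B.1 Proof of Theorem 1

We first claim that

$$
\lambda_kr_k^2\ge2\epsilon r_k-\epsilon^2.\tag{6}
$$

If $\lambda_k=1$, this says $(r_k-\epsilon)^2\ge0$. Otherwise it follows from $\lambda_kr_k\ge\lambda_k\|v_k\|=2\epsilon$.

Substituting the step (4) into (3) gives

$$
\begin{aligned}
8Ln_0\big(f(x_{k+1})-f(x_k)\big)
&\le\lambda_k\Big(-2\langle\nabla f(x_k),v_k\rangle+\frac{\lambda_k}{4n_0}\|v_k\|^2\Big)\\
&\overset{①}{\le}\lambda_k\Big(\|e_k\|^2-\frac34r_k^2\Big)\\
&\overset{②}{\le}\|e_k\|^2-\frac34\big(2\epsilon r_k-\epsilon^2\big).
\end{aligned}
$$

Here ① uses $-2\langle\nabla f(x_k),v_k\rangle=\|e_k\|^2-r_k^2$, together with $\lambda_k\le1\le n_0$ and $\|v_k\|\le r_k$. Step ② uses $\lambda_k\le1$ and (6).

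Lemma 1 applies by the choice of $s$ and because $n_0^2|\mathcal S_2|\ge4n_0\sqrt s\ge4(p-1)$. The expectation of the last line is therefore at most $\frac78\epsilon^2-\frac32\epsilon\,\mathbb Er_k$. This is the first inequality of (5), and $r_k\ge\|v_k\|$ gives the second. (The steps have bounded length, so $f(x_k)$ and $\|\nabla f(x_k)\|$ are bounded for each $k$, and all these expectations are finite.)

Finally, sum the first inequality of (5) over $k<K$, and use $f(x_0)-f(x_K)\le\Delta$ and $\|\nabla f(x_k)\|\le r_k$:

$$
\mathbb E\|\nabla f(\tilde x)\|\le\frac1K\sum_{k=0}^{K-1}\mathbb Er_k\le\frac{7\epsilon}{12}+\frac{16Ln_0\Delta}{3K\epsilon}\le\Big(\frac7{12}+\frac8{21}\Big)\epsilon=\frac{27}{28}\,\epsilon.\qquad∎
$$

### B.2 Proof of Corollary 1

There are at most $1+(K-1)/p$ refreshes and at most $K-1$ other iterations. Since $K-1\le14Ln_0\Delta/\epsilon^2$, the number of IFO calls is at most

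$$
|\mathcal S_1|+\frac{14Ln_0\Delta}{\epsilon^2}\Big(\frac{|\mathcal S_1|}{p}+2|\mathcal S_2|\Big).\tag{7}
$$

The condition $1\le n_0\le4\sqrt s$ gives $s\ge1/16$ and $4\sqrt s/n_0\ge1$. Rounding up thus changes the batch sizes by at most a constant factor, and (7) is $\mathcal O(s+L\Delta\sqrt s/\epsilon^2)$. Substituting $s=\min(n,16\sigma^2/\epsilon^2)$ gives the claim. ∎

### B.3 Proof of Theorem 2 and Corollary 2

Here $|\mathcal S_1|\ge16\sigma^2/\epsilon^2$ and $n_0^2|\mathcal S_2|\ge4n_0\sigma/\epsilon\ge4(p-1)$. So Lemma 1 applies, and the rest of Appendix B.1 is unchanged.

Since $1\le n_0\le4\sigma/\epsilon$, we have $|\mathcal S_1|=\mathcal O(\sigma^2/\epsilon^2)$, and both $|\mathcal S_1|/p$ and $|\mathcal S_2|$ are $\mathcal O(\sigma/(\epsilon n_0))$. Corollary 2 follows from (7). ∎

## C Comparison with the Original Argument

Nothing in this appendix is used in the proofs above.

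**The iteration count.** When the descent inequality is summed in [1, Appendix B.1], the term $7\epsilon/64$ appears where $7\epsilon/12$ is required. With this corrected, the argument gives $\mathbb E\|\nabla f(\tilde x)\|\le(\frac{27}{28}+\frac1{\sqrt8})\epsilon\approx1.32\epsilon$ at the stated $K$. It reaches $\epsilon$ if $14$ is replaced by $85$. Theorem 1 shows that $14$ is nevertheless correct.

**The loss comes from the transfer.** Let $a=0.35\epsilon$. On $\mathbb R$, let $f(x)=Lx^2/2$ for $|x|\le a/L$ and $f(x)=a|x|-a^2/(2L)$ elsewhere. Start at $x_0>0$ with $f(x_0)=\Delta\ge\epsilon^2/L$, and run (4) with the artificial estimate $v_k=2f'(x_k)$. Its squared error is at most $a^2<\epsilon^2/8$.

On the affine part of $f$, each step lowers $f$ by $a^2/(2Ln_0)$. Hence $14Ln_0\Delta/\epsilon^2$ steps lower it by less than $0.86\Delta$, and these iterates all stay in the affine part. At each of them, $|v_k|+|e_k|=3a=1.05\epsilon$. So an argument cannot prove the stated count if it knows only the conclusion of Lemma 1 about the estimator and ends with $\|\nabla f(x_k)\|\le\|v_k\|+\|e_k\|$.

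**Parallel transport.** The error bound in [1, Appendix A] moves all earlier gradients to one tangent space and uses $\mathrm P_y^z\mathrm P_x^y=\mathrm P_x^z$. This identity fails in general on curved manifolds. The step-by-step argument of [7], which our Appendix A follows, does not need it.
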